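# Exact Consensus by Unreliable Midpoint Gossip: Classification of Graphs and a Sharp Threshold for Non-increasing Update Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random gossiping with unreliable updates is studied on a connected graph with $n\ge 3$ nodes. Edges are drawn i.i.d. At time $k$, each end of the drawn edge independently moves to the midpoint of the two states with probability $P_k\in(0,1)$. For non-increasing $P_k$, we determine when exact consensus is reached almost surely in finite time from every initial value. This fails on paths, on stars, and on cycles with at least five nodes. On every other graph it holds if and only if $\sum_kP_k^{\sigma+1}=\infty$, where $\sigma$ is the least number of two-sided updates in a terminating schedule. If such a graph is not bipartite, then $\sigma=n-1$, so the threshold is $\sum_kP_k^n=\infty$. If it is bipartite, then $n\le\sigma\le2n-4$. The same criterion decides whether the associated push-sum algorithm computes the exact average in finite time. On the complete graph, with uniform edge selection and a fixed update probability, the expected termination time is $n^{\Theta(n)}$.

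## 1 Introduction

Gossip algorithms compute over a network by repeated averaging between two neighbors [2]. Their asymptotic convergence is well understood, also when updates fail at random [1, 3]. Exact agreement after finitely many steps is a more rigid requirement, because a product of the update matrices must have rank one.

With freely designed weights, such products exist on every connected undirected graph [6]. With the midpoint rule, arithmetic intervenes. Shi, Li, Johansson and Johansson [4] showed that, when all pairs may interact, two-sided updates can terminate exactly when $n$ is a power of two; see also [5]. They also showed that adding one-sided updates makes termination possible for every $n$. Their schedules are modeled on the hypercube, and they do not determine which graphs admit one.

Shi, Anderson and Johansson [1] asked for thresholds on the probability $P_k$ that a node carries out its update. For asymptotic consensus of gossip they found the threshold $\sum_kP_k=\infty$. They also observed that failures supply the one-sided updates of [4], so that an unreliable network can terminate where a reliable one cannot.

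That result [1, Theorem 5] concerns the complete graph. It is stated for monotone $P_k$ bounded away from $0$ and $1$. Its proof gives the sufficient condition $\sum_k[P_k(1-P_k)]^{2N_0}=\infty$, where $2N_0\ge n\lfloor\log_2n\rfloor$. For uniform edge selection, it bounds the expected time by $\exp(O(n\log^2n))$.

This leaves three questions. On which graphs does unreliable gossip terminate? What is the threshold? How long does it take? We answer the first for all graphs, the second for non-increasing $P_k$, and the third for the complete graph up to a constant in the exponent.

### 1.1 Problem Definition

Let $\mathcal G=(\mathrm V,\mathcal E)$ be a connected undirected graph with $n\ge3$ nodes. Independently at each time $k=0,1,\dots$, the edge $\{i,j\}$ is selected with probability $q_{ij}>0$. If these probabilities sum to less than one, the network is idle otherwise.

Each end of the selected edge, independently with probability $P_k\in(0,1)$, replaces its state by $(x_i(k)+x_j(k))/2$. All other states are unchanged. This is the gossip model of [1]. Put
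$$
A_{ij}=I-\tfrac12e_i(e_i-e_j)^{\mathsf T},\qquad B_{ij}=I-\tfrac12(e_i-e_j)(e_i-e_j)^{\mathsf T},\qquad\{i,j\}\in\mathcal E .
$$
Then
$$
x(k+1)=W(k)x(k),\tag{1}
$$
with independent matrices $W(k)$. The matrix $W(k)$ equals the *one-sided* step $A_{ij}$ with probability $q_{ij}P_k(1-P_k)$, the *two-sided* step $B_{ij}$ with probability $q_{ij}P_k^2$, and $I$ otherwise.

**Definition 1.** Let $\Phi(t,s)=W(t-1)\cdots W(s)$. The *termination time* is
$$\mathscr T=\inf\{k:\operatorname{rank}\Phi(k,0)=1\}.$$
Algorithm (1) achieves *global finite-time a.s. consensus* if $\mathbf P(\mathscr T<\infty)=1$.

Every initial value has reached consensus by time $\mathscr T$. Since $\Phi$ is rational, an initial value whose coordinates are linearly independent over $\mathbb Q$ reaches it no earlier. Thus $\mathscr T$ is the exact consensus time for almost all initial values, and the definition agrees with that of [1].

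**Definition 2.** A *word* is a finite sequence of one-sided and two-sided steps. It is *terminating* if its product has rank one. Let $\sigma=\sigma(\mathcal G)$ be the least number of two-sided steps in a terminating word, with $\sigma=\infty$ if there is none. Call $\mathcal G$ *exceptional* if it is a path, a star, or a cycle with at least five nodes.

Each $A_{ij}$ is invertible and each $B_{ij}$ has rank $n-1$. Hence $\sigma\ge n-1$.

### 1.2 Main Results

The first result classifies the graphs.

**Theorem 1.** *Let $\mathcal G$ be connected with $n\ge3$ nodes.*

*(i) A terminating word exists if and only if $\mathcal G$ is not exceptional.*

*(ii) If $\mathcal G$ is neither exceptional nor bipartite, then $\sigma=n-1$.*

*(iii) If $\mathcal G$ is bipartite and not exceptional, and its largest matching has $\nu$ edges, then*
$$
n\ \le\ n-2+\Big\lceil\frac{n-2}{\nu-1}\Big\rceil\ \le\ \sigma\ \le\ 2n-4 .
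$$

On exceptional graphs, therefore, $\mathscr T=\infty$ on every sample path. On all other graphs there is a sharp threshold.

**Theorem 2.** *Let $\mathcal G$ be non-exceptional, and suppose $0<P_{k+1}\le P_k\le\bar P<1$ for all $k$.*

*(i) Algorithm (1) achieves global finite-time a.s. consensus if and only if*
$$
\sum_{k=0}^\infty P_k^{\sigma+1}=\infty .\tag{2}
$$
*For non-bipartite $\mathcal G$, this condition is $\sum_kP_k^n=\infty$.*

*(ii) There is a constant $C$, depending only on $\mathcal G$, the $q_{ij}$ and $\bar P$, such that for all $s<t$,*
$$
\mathbf P\big(\operatorname{rank}\Phi(t,s)=1\big)\le C\sum_{k=s}^{t-1}P_k^{\sigma+1}.
$$

*(iii) If $P_k\equiv p$, then $\mathbf E[\mathscr T]=\Theta(p^{-\sigma-1})$ as $p\to0$, with $\mathcal G$ and the $q_{ij}$ fixed.*

The last theorem concerns the dependence on the network size.

**Theorem 3.** *Let $\mathcal G$ be complete, let $q_{ij}=1/\binom n2$, and fix $P_k\equiv p\in(0,1)$. There is a constant $C=C(p)$ such that, as $n\to\infty$,*
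$$
n^{(1/2-o(1))n}\le\mathbf E[\mathscr T]\le n^{Cn}.
$$

### 1.3 Remarks

Take $P_k=(k+2)^{-\beta}$ with $\beta>0$, on a graph that is neither exceptional nor bipartite. Asymptotic consensus holds almost surely exactly when $\beta\le1$ [1]. Finite-time consensus holds almost surely exactly when $\beta\le1/n$. This exponent is the same for the complete graph and for an odd cycle with one pendant node.

Theorem 2 says that slow accumulation of rank losses does not improve the threshold. Up to constants, the series (2) counts the bursts in which all $\sigma$ two-sided steps fall within a bounded number of updates.

Algorithm (1) does not preserve the average, but its push-sum version [7] does compute it. Section 4.2 shows that the push-sum version obeys the same classification and threshold.

We do not determine $\sigma$ for every bipartite graph. The bounds in Theorem 1(iii) coincide when $\nu=2$, and they differ by less than a factor of two in general. The reliable case $P_k\equiv1$ is not covered.

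### 1.4 Paper Organization

Section 2 proves Theorem 1, except for the impossibility on paths and cycles, which is in Appendix A. Section 3 proves Theorem 2. Section 4 proves the upper bound of Theorem 3 and treats push-sum. Section 5 concludes. The lower bound of Theorem 3 is in Appendix B.

### Notation and Terminologies

We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, $q_*=\min q_{ij}$, and $\mathbb D=\mathbb Z[1/2]$. Node $i$ *moves toward* $j$ when $A_{ij}$ is applied. A *move* always means a one-sided step.

## 2 Terminating Words

The main tool of this section is an exact controllability property of one-sided steps.

### 2.1 Steering by One-Sided Steps

Fix a node $c$ of degree at least three.

**Proposition 1.** *Let $w\in\{-1,0,1\}^{\mathrm V}$ satisfy $w_c=0$, and suppose that $w$ takes both values $-1$ and $1$ on the neighbors of $c$. Then every non-constant $x\in\mathbb Q^n$ can be driven by moves to $z\mathbf 1+tw$, for some $z$ and some $t>0$.*

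A state has a *ruler of size $\rho>0$ on $(a,b)$* if $a,b$ are neighbors of $c$ and
$$
x_a=x_c-\rho,\qquad x_b=x_c+\rho .
$$
The matrices $A_{ij}$ and $A_{ij}^{-1}$ have entries in $\mathbb D$ and row sums one. So moves within a set of nodes preserve the $\mathbb D$-module generated by the differences of their states.

**Lemma 1.** *Let $x$ be rational, and let $a,b$ be neighbors of $c$ with $x_a<x_c<x_b$. Moves within $\{a,c,b\}$ produce a ruler on $(a,b)$ whose size satisfies*
$$\rho\mathbb D=(x_c-x_a)\mathbb D+(x_b-x_c)\mathbb D .$$

*Proof.* Let $r=(x_c-x_a)/(x_b-x_c)$. Moving $a$ or $b$ toward $c$ changes $r$ to $r/2$ or $2r$. Moving $c$ toward $b$ changes it to $2r+1$. Thus we can multiply $r$ by any power of two and add any non-negative integer to it. By symmetry, the same holds for $1/r$.

After scaling, $r=\alpha/\beta$ with odd positive integers $\alpha,\beta$. Suppose $\alpha\ne\beta$, say $\alpha>\beta$. Choose $k$ with $2^k\equiv1\pmod\beta$ and $2^k(\alpha-\beta)\ge\alpha$. Then $2^k(\alpha-\beta)/\beta-r$ is a non-negative integer. So we can replace $\alpha$ by the odd part of $\alpha-\beta$.

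This decreases $\alpha+\beta$, and we eventually reach $r=1$. The formula for $\rho\mathbb D$ follows from the invariance of the module. $\square$

Given a ruler, subtract a constant from all states so that $x_c=0$. Two operations are then available.

*Shrinking.* Moving $a$ and $b$ toward $c$ halves $\rho$.

*Pulsing.* Four moves take $(x_a,x_c,x_b)$ through
$$
(-\rho,0,\rho)\to(-\tfrac\rho2,0,\rho)\to(-\tfrac\rho2,\tfrac\rho2,\rho)\to(-\tfrac\rho2,0,\rho)\to(-\tfrac\rho2,0,\tfrac\rho2).
$$
This is a positive pulse, and a negative pulse is symmetric.

Let $c=v_0,v_1,\dots,v_L$ be a path avoiding $a$ and $b$. To *send a pulse along the path*, pause while $x_c=\pm\rho/2$ and let $v_1,\dots,v_L$ in turn move toward their predecessors. Then finish the pulse.

**Lemma 2.** *Suppose that the states on such a path lie in $\rho\mathbb D$. Then they can all be made zero by moves of $a,b,v_0,\dots,v_L$. Afterwards there is a ruler on $(a,b)$ of size $2^{-k}\rho$ for some $k\ge0$.*

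*Proof.* We use induction on $L$, the case $L=0$ being trivial. First make $v_1,\dots,v_{L-1}$ zero. Let $\rho$ denote the current size of the ruler.

If $x_{v_L}\ne0$, write $x_{v_L}=\pm m2^j\rho$ with $m$ odd and positive. Moving $v_L$ toward $v_{L-1}$ lowers $j$ by one, and shrinking raises it by one. So we may arrange $j=-L$.

Send a pulse of the opposite sign along the path. Node $v_{L-1}$ takes the value $\mp2^{-L}\rho$, and then $v_L$ takes the value $\pm(m-1)2^{-L-1}\rho$. This is either zero or has an odd part smaller than $m$. Make $v_1,\dots,v_{L-1}$ zero again, and repeat. $\square$

We call this *erasing* the path. It provides a third operation.

*Shifting.* Let $d\notin\{a,b\}$ be a neighbor of $c$ with $x_d\in\rho\mathbb D$. Erase $d$, and let $\rho$ be the resulting size. Send a negative pulse to $d$, and then move $b$ toward $c$. Now $x_d=-\rho/4$ and $x_b=\rho/4$, so there is a ruler on $(d,b)$. Symmetrically, we can obtain one on $(a,d)$.

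If all neighbors of $c$ have states in $\rho\mathbb D$, repeated shifts put the ruler on any ordered pair of neighbors. This is where we use that $c$ has degree at least three. All these operations restore $x_c=0$, preserve the module $\rho\mathbb D$, and keep the states they touch in that module.

*Proof of Proposition 1.* We proceed in three steps.

*Step 1: creating a ruler.* Let $v$ be a node nearest to $c$ with $x_v\ne x_c$. On a shortest path from $v$ to $c$, move each interior node in turn toward the preceding one. Some neighbor $b$ of $c$ now has $x_b\ne x_c$.

Take another neighbor $a$, and move it toward $c$ if $x_a=x_b$. Then $x_a\ne x_b$. Moving $c$ many times toward $a$ and once toward $b$ puts $x_c$ strictly between these values. Lemma 1 gives a ruler.

*Step 2: bringing every state into $\rho\mathbb D$.* Normalize $x_c=0$. Suppose some state lies outside $\rho\mathbb D$, and let $v$ be such a node nearest to $c$. Let $d$ be the neighbor of $c$ on a shortest path to $v$.

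If $d\ne v$, all neighbors of $c$ have states in $\rho\mathbb D$. Shift the ruler away from $d$, and move the interior nodes of the path as in Step 1. The midpoint of a number in $\rho\mathbb D$ and a number outside it lies outside it.

In either case, $d$ is now a neighbor outside the ruler with $x_d\notin\rho\mathbb D$. One end of the ruler has the sign opposite to $x_d$. Lemma 1, applied to that end, $c$ and $d$, gives a ruler with the strictly larger module $\rho\mathbb D+x_d\mathbb D$.

All these modules lie in the module generated by the initial differences, which is isomorphic to $\mathbb D$. Its non-zero submodules have finite index. So after finitely many repetitions, all states lie in $\rho_0\mathbb D$, where $\rho_0$ is the size of the ruler and $x_c$ is again normalized to zero.

*Step 3: writing $w$.* Fix neighbors $a,b$ with $w_a=-1$ and $w_b=1$. First treat the nodes at distance at least two from $c$, in order of non-increasing distance. Then shift the ruler to $(a,b)$ and treat the other neighbors of $c$.

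To treat $v$, take a shortest path from $c$ to $v$. Shift the ruler off this path if necessary, and erase the path. If $w_v\ne0$, send a pulse of sign $w_v$ along it, and erase it again up to the predecessor of $v$. Now $x_v=w_v2^{-j}\rho_0$ for some $j$. The predecessor holds zero, so $x_v$ can be halved any number of times.

No later move involves $v$. The numbers of these halvings can therefore be chosen after all other moves have been fixed. For a sufficiently small $t=2^{-k}\rho_0$, choose them so that $x_v=tw_v$ for every treated node. Finally, shrink the ruler to size $t$. $\square$

### 2.2 Proof of Theorem 1: Upper Bounds

Suppose the product of a word has rank at least two. Its image contains $\mathbf 1$ and a non-constant rational vector $x$. Any further steps that drive $x$ to consensus lower the rank.

*Non-bipartite graphs.* On the triangle, the word $B_{12},A_{13},B_{23}$ is terminating.

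Any other non-exceptional, non-bipartite graph has an odd cycle $c=u_0,u_1,\dots,u_{2m}$ in which $c$ has degree at least three. Put $w_{u_j}=(-1)^j$ for $1\le j\le2m$, and $w=0$ elsewhere. By Proposition 1, we can drive $x$ to $z\mathbf 1+tw$.

For $j=1,\dots,2m-2$ in turn, move $u_j$ toward $u_{j+1}$. Each of these nodes takes the value $z$. One two-sided step on $\{u_{2m-1},u_{2m}\}$ then gives consensus. Each loss of rank costs one two-sided step, so $\sigma=n-1$.

*Bipartite graphs.* On the four-cycle, the word $B_{12},B_{34},B_{23},B_{41}$ is terminating.

Any other non-exceptional bipartite graph has a node $c$ of degree at least three. As it is not a star, it has a path $c,a,u$ with $u$ at distance two from $c$. Take another neighbor $b$ of $c$. Put $w_a=-1$, $w_b=w_u=1$, and $w=0$ elsewhere.

Drive $x$ to $z\mathbf 1+tw$. Move $b$ toward $c$, and then $c$ toward $a$. Now
$$(x_b,x_c,x_a,x_u)=(z+t/2,\ z-t/2,\ z-t,\ z+t),$$
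so $B_{bc}$ and $B_{au}$ give consensus.

Start with the product $B_{bc}B_{au}$, which has rank $n-2$, and repeat this procedure at most $n-3$ times. This gives $\sigma\le2n-4$.

### 2.3 Proof of Theorem 1: Bipartite Lower Bound

Let $\mathcal G$ be bipartite, with black and white nodes. Call a vector *alternating* if it is non-negative on black nodes and non-positive on white nodes. The matrix $A_{uv}^{-1}$ replaces $y_u$ by $2y_u-y_v$. It therefore preserves alternating vectors and does not decrease the modulus of any of their coordinates.

Let $M_1,\dots,M_\ell$ be a terminating word, and put $K_r=\ker(M_\ell\cdots M_{r+1})$. Then $K_\ell=\{0\}$ and $\dim K_0=n-1$. Moreover, $K_{r-1}$ is the preimage of $K_r$ under $M_r$.

Call a two-sided step $M_r=B_{uv}$ *useful* if $K_r\subseteq\{y:y_u=y_v\}$. A useful step has $\dim K_{r-1}=\dim K_r+1$, and every other step leaves the dimension unchanged. So there are exactly $n-1$ useful steps.

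*Claim.* Let $M_s$ and $M_t$ be two-sided with $s<t$. If all two-sided steps with index in $[s,t)$ are useful, then the edges of $M_s$ and $M_t$ are disjoint.

To see this, let $M_t=B_{ij}$ with $i$ black. The vector $y=e_i-e_j$ is alternating and lies in $K_{t-1}$. Carry it backwards through the word as follows.

- At a one-sided step, apply the inverse matrix.
- At a useful step $B_{uv}$, we have $y_u=y_v$. Both values vanish because $y$ is alternating. Thus $B_{uv}y=y$, and we keep $y$.

The vector stays alternating, stays in the current kernel, and stays non-zero at $i$ and $j$. At step $s$ it vanishes on the edge of $M_s$. This proves the claim.

Suppose $f$ of the two-sided steps are not useful. Cut the list of two-sided steps after each of them. By the claim, the edges in each piece form a matching. Hence
$$
n-1\le f(\nu-1)+\nu .
$$
For a star, $\nu=1$ and this is impossible. Otherwise $\nu\ge2$, and the word has
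$$n-1+f\ \ge\ n-2+\frac{n-2}{\nu-1}$$
two-sided steps. This is at least $n$, because $\nu\le n/2$. Together with Appendix A, this completes the proof of Theorem 1. $\square$

## 3 The Threshold

In this section, constants depend only on $\mathcal G$, the $q_{ij}$ and $\bar P$. The matrices act on the quotient space $\mathcal Q=\mathbb R^n/\operatorname{span}\{\mathbf 1\}$. A product has rank one exactly when it acts as zero on $\mathcal Q$.

### 3.1 Products of One-Sided Steps

Let $W^\circ(k)$ be independent matrices, each distributed as $W(k)$ conditioned on not being two-sided.

The next estimate is of a known type in the theory of random matrix products [10, 11]. Its proof combines two standard ideas: a spectral gap obtained from the absence of invariant measures, as in [8, 9], and an induction on dimension by intersection. We include it because our factors are not identically distributed.

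**Lemma 3.** *There are $C,\gamma>0$ with the following property. Let $M$ be the product of $W^\circ(k)$ over a finite set $J$ of times, in any fixed order, and let $\Lambda=\sum_{k\in J}P_k$. For every non-zero $x\in\mathcal Q$ and every proper subspace $F\subset\mathcal Q$,*
$$
\mathbf P(Mx\in F)\le Ce^{-\gamma\Lambda}.
$$

*Proof.* *Step 1.* We show that no non-zero proper subspace of $\mathcal Q$ is invariant under all $A_{ij}$. The lift of a non-zero invariant subspace contains a vector $x$ with $x_i\ne x_j$ on some edge. It then contains $A_{ij}x-x$, and hence $e_i$. For a neighbor $l$ of $i$, we have $A_{li}e_i-e_i=e_l/2$. By connectivity, the lift is all of $\mathbb R^n$.

*Step 2.* Fix $1\le r\le n-2$. Let $X$ be the Grassmannian of $r$-dimensional subspaces of $\mathcal Q$, a compact space with a metric $d$. We show that no probability measure $\mu$ on $X$ is invariant under all $A_{ij}$.

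The matrix $A=A_{ij}$ fixes the hyperplane $H=\{x_i=x_j\}$ pointwise and halves $e_i$. If $F\not\subseteq H$, then for some $h\in H$,
$$A^mF=(F\cap H)+\mathbb R(h+2^{-m}e_i).$$
Hence $A^mF$ converges in $X$ for every $F$. If $\mu$ is invariant, then
$$
\int d(F,AF)\,d\mu=\int d(A^mF,A^{m+1}F)\,d\mu\longrightarrow0 .
$$
So $\mu$-almost every $F$ is invariant under all $A_{ij}$, contrary to Step 1.

*Step 3.* An invertible map $g$ permutes $X$. It thus defines an isometry $U_g$ of the real space $\ell^2(X)$, taken with counting measure. There is $\kappa>0$ such that
$$
\sum_{(i,j)}\|U_{A_{ij}}f-f\|^2\ge\kappa\|f\|^2\qquad\text{for all }f\in\ell^2(X).
$$
Otherwise there would be unit vectors $f_m$ for which the left side tends to zero. The probability measures $f_m^2$ satisfy $\|(U_gf_m)^2-f_m^2\|_1\le2\|U_gf_m-f_m\|$. Any weak limit point of these measures would be invariant, contrary to Step 2.

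Let $g,g'$ be independent copies of $W^\circ(k)$. We have $\mathbf P(g=I)\ge(1-\bar P)^2$ and $\mathbf P(g=A_{ij})\ge q_*(1-\bar P)P_k$. Therefore
$$
\|\mathbf E[U_g]f\|^2=\|f\|^2-\tfrac12\mathbf E\|U_gf-U_{g'}f\|^2\le\big(1-\kappa q_*(1-\bar P)^3P_k\big)\|f\|^2 .
$$
Multiply these norm bounds and test on point masses. For some $\gamma_0>0$ we obtain
$$
\mathbf P(MF'=F)\le e^{-\gamma_0\Lambda}\qquad\text{for all }F,F'\in X.\tag{3}
$$

*Step 4.* We prove the lemma by induction on $\dim F$. For $F=\{0\}$ the probability is zero, since $M$ is invertible.

Write $M=gh$, where the $P_k$ sum to at least $\Lambda/2-1$ in each of the two factors. Let $g'$ be an independent copy of $g$. Jensen's inequality, applied to the conditional probability given $h$, yields
$$
\mathbf P(ghx\in F)^2\le\mathbf P\big(hx\in g^{-1}F\cap g'^{-1}F\big).
$$
By (3), the two subspaces coincide with probability at most $e^{-\gamma_0(\Lambda/2-1)}$. Otherwise their intersection has smaller dimension, and the induction hypothesis applies to $h$. $\square$

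### 3.2 Proof of Theorem 2: Necessity

Suppose $\Phi(t,s)$ vanishes on $\mathcal Q$. Consider the first step at which the product started at time $s$ vanishes. That step is two-sided, and at least $\sigma\ge2$ two-sided steps have occurred by then. Let $k_1<\dots<k_\sigma$ be the times of the last $\sigma$ of them.

We bound the probability of this event for fixed $k_1,\dots,k_\sigma$. Put $\Lambda_k=\sum_{j<k}P_j$. There is a deterministic index $l<\sigma$ with
$$
\sum_{k_l<k<k_{l+1}}P_k\ge\frac{\Lambda_{k_\sigma}-\Lambda_{k_1}}\sigma-1 .
$$
Factor $\Phi(k_\sigma+1,s)=LMR$, where $M$ consists of the steps strictly between $k_l$ and $k_{l+1}$. On our event:

- $R\ne0$ on $\mathcal Q$, because the product has not yet vanished at step $k_l$;
- $L\ne0$ on $\mathcal Q$, because $L$ has fewer than $\sigma$ two-sided steps;
- $M$ has no two-sided step, and it maps the image of $R$ into $\ker L$.

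Condition on the steps outside $M$ and on the absence of two-sided steps in $M$. Apply Lemma 3 to a non-zero vector in the image of $R$, with $F=\ker L$. The probability of the event is then at most
$$
Ce^{\gamma}\,e^{-\gamma(\Lambda_{k_\sigma}-\Lambda_{k_1})/\sigma}\prod_{i=1}^\sigma P_{k_i}^2
\ \le\ Ce^\gamma P_{k_1}^{\sigma+1}\prod_{i=2}^\sigma P_{k_i}e^{-\gamma'(\Lambda_{k_i}-\Lambda_{k_1})},
$$
where $\gamma'=\gamma/\sigma^2$ and we used $P_{k_i}\le P_{k_1}$. Comparison with an integral gives
$$\sum_{k>k_1}P_ke^{-\gamma'(\Lambda_k-\Lambda_{k_1})}\le e^{\gamma'}/\gamma'.$$
Summing over $k_2,\dots,k_\sigma$, and then over $k_1\in[s,t)$, proves (ii).

Now suppose the series (2) converges. By (ii), for large $s$ the products $\Phi(t,s)$ never have rank one, with probability at least $1/2$. Independently, $\Phi(s,0)=I$ with positive probability. Hence $\mathbf P(\mathscr T=\infty)>0$.

### 3.3 Proof of Theorem 2: Sufficiency and Computation Time

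Fix a terminating word with $\ell$ steps, of which $\sigma$ are two-sided. Suppose (2) holds. Then $\sum_kP_k=\infty$, so time splits into consecutive intervals $J_1,J_2,\dots$ with $1\le\sum_{k\in J_m}P_k<2$. Put $p_m=\max_{k\in J_m}P_k$. We have
$$\prod_{k\in J_m}(1-P_k)^2\ge e^{-4/(1-\bar P)}.$$

Consider the event that a prescribed step occurs once in $J_m$ and all other matrices in $J_m$ equal $I$. For some $c_0>0$, its probability is at least $c_0$ for a one-sided step and at least $c_0p_{m+1}$ for a two-sided step.

The intervals $J_{(r-1)\ell+1},\dots,J_{r\ell}$ therefore spell the fixed word with probability at least $c_0^\ell p_{r\ell+1}^\sigma$. These events are independent over $r$. Since $\sum_kP_k^{\sigma+1}\le2\sum_mp_m^\sigma$ and $p_m$ is non-increasing, their probabilities have infinite sum. The second Borel–Cantelli lemma proves (i).

For $P_k\equiv p\le1/2$, each such trial takes $O(1/p)$ time steps and succeeds with probability $\Omega(p^\sigma)$. Thus $\mathbf E[\mathscr T]=O(p^{-\sigma-1})$. By (ii), $\mathbf P(\mathscr T\le t)\le Ctp^{\sigma+1}$, which gives the matching lower bound. This proves (iii). $\square$

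## 4 Complete Graphs and Exact Averaging

### 4.1 Proof of Theorem 3: Upper Bound

Every terminating word has $\Omega(n\log n)$ steps [4]. Waiting for one fixed word therefore cannot improve the order of the exponent in [1]. We construct a large family of terminating words instead.

Call $-\log\mathbf P$ the *cost* of an event. Every step has probability at least $\theta/n^2$, where $\theta=\min\{p^2,p(1-p)\}$. So a prescribed step costs $O(\log n)$. We use two operations.

*Merging.* Suppose two disjoint sets of nodes are each in agreement, and choose a representative of each. Move every other node in the two sets toward the representative of the opposite set. Then average the two representatives. The union is now in agreement, after a number of prescribed steps linear in its size.

*Halving.* Suppose a set $Z$ of at least $m/2$ nodes holds zero. Let $r\le m$ other nodes each move once toward some node of $Z$, in any order. This halves their states. The next $r$ steps do this with probability at least $r!\,(\theta m/(2n^2))^r$. The cost is at most
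$$
r\log\frac{em}r+r\log\frac{2n^2}{\theta m^2}=O\Big(m\log\frac{2n}m\Big).
$$

First bring 16 nodes into agreement by merging. Now suppose that $m$ nodes agree, with $16\le m<n$. Subtract their common value from all states. We enlarge this set in three steps.

*Step 1.* Let $g$ be the power of two with $m/16<g\le m/8$. Choose $\min\{g,n-m\}$ new nodes, and add agreeing nodes if necessary to obtain $g$ nodes. Let their states be $y_1,\dots,y_g$, with sum $Y$.

Regard these nodes as the leaves of a complete binary tree. For a vertex $v$ other than the root, let $s_v$ be the sum of the leaves below $v$, and let $t_v=Y-s_v$. Each non-leaf $s_v$ is the sum of the values at its two children. At depth at least two,
$$t_v=t_{\mathrm{parent}(v)}+s_{\mathrm{sibling}(v)}.$$
At depth one, $t_v=s_{\mathrm{sibling}(v)}$, and we identify these two quantities.

This standard upward and downward pass computes all the $s_v$ and $t_v$ in $O(\log g)$ layers of additions. Assign a network node, called a *register*, to each quantity. The leaves are the initial registers, and the others are taken from the nodes holding zero. There are at most $4g\le m/2$ registers, so at least $m/2$ zero nodes remain available for halving.

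*Step 2.* Suppose each register computed so far holds $\lambda$ times its quantity, where initially $\lambda=1$. Compute the next layer as follows.

1. Move each new register toward its first summand.
2. Halve all old registers.
3. Move each new register toward its second summand.
4. Halve all old registers again.

Every old and new register now holds $\lambda/4$ times its quantity.

*Step 3.* After the last layer, the registers split into pairs holding $\lambda s_v$ and $\lambda t_v$. A two-sided step on each pair gives every register the value $\lambda Y/2$. Merge the registers with the remaining zero nodes.

None of these choices depends on the states. The enlargement uses $O(m)$ prescribed steps and $O(\log m)$ halving rounds. Its cost is therefore $O(m\log n\,\log(2n/m))$.

The successive values of $m$ below $n$ grow by a factor of at least $17/16$. Hence $\sum m\log(2n/m)=O(n)$, and the total cost is $O(n\log n)$. So a window of $O(n\log n)$ time steps has a rank-one product with probability at least $n^{-O(n)}$. Disjoint windows are independent, and the upper bound follows. $\square$

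### 4.2 Exact Averaging

In push-sum [7], node $i$ stores a pair $(y_i,u_i)$, initially $(x_i(0),1)$, and reports $y_i/u_i$. Suppose each end of the selected edge, independently with probability $P_k$, hands half of its pair to the other end. Otherwise it hands over nothing.

**Corollary 1.** *Let $\mathcal G$ be connected with $n\ge3$, and let $P_k\in(0,1)$ be non-increasing. The reports almost surely all equal the exact initial average after finitely many steps, for every initial value, if and only if $\mathcal G$ is non-exceptional and (2) holds.*

*Proof.* After $k$ steps, both $y$ and $u$ have been multiplied by
$$N=(W(0)\cdots W(k-1))^{\mathsf T}.$$
This matrix is column-stochastic with positive diagonal. All reports are exact for all initial values if and only if $N=u(k)\mathbf 1^{\mathsf T}/n$, that is, if and only if $N$ has rank one.

By Theorem 1, this is impossible on exceptional graphs. On other graphs, Section 3 applies with the order of multiplication reversed. In Section 3.3 we spell the reversed word. In Section 3.2 the roles of $L$ and $R$ are exchanged, and Lemma 3 allows either order. $\square$

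## 5 Conclusions

Unreliable midpoint gossip can terminate on every connected graph with at least three nodes, except paths, stars and cycles with at least five nodes. For non-increasing update probabilities, almost sure termination is decided by the single series $\sum_kP_k^{\sigma+1}$. Among the admissible graphs, the exponent equals $n$ exactly when the graph contains an odd cycle. We leave open the value of $\sigma$ for general bipartite graphs and the classification of graphs for reliable gossip.

## Appendices

### Appendix A. Paths and Cycles

One-sided steps are invertible and fix $\mathbf 1$. So if a non-constant state is driven to consensus, the last non-constant state has the form
$$
z\mathbf 1+t(e_i-e_j),\qquad t>0,\quad\{i,j\}\in\mathcal E.\tag{4}
$$
Also, a step on an edge with $x_i\ge x_j$ produces values with $x_i\ge x_i'\ge x_j'\ge x_j$.

*Paths.* A state that is monotone along the path stays monotone. For $n\ge3$, the state (4) is not monotone. Hence no terminating word exists.

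*Cycles with $n\ge5$.* Call $x$ *unimodal* if all sets $\{i:x_i>r\}$ and $\{i:x_i<r\}$ are arcs of the cycle, possibly empty or full. A step changes such a set at most by removing an end node or adding an adjacent node. Thus unimodality is preserved.

Suppose that the unimodal state $e_1$ is driven to consensus. Subtract $z$ and relabel the cycle so that $(i,j)=(1,2)$ in (4). Let $\mathcal D$ be the set of states with $x_1>0>x_2$ and all other coordinates zero. The initial state has only two values, so it is not in $\mathcal D$. Let $y$ be the state just before the first visit to $\mathcal D$. There are three cases for the step leading from $y$ into $\mathcal D$.

- Node 1 or node 2 makes a one-sided step. Inverting this step preserves $\mathcal D$, which contradicts $y\notin\mathcal D$.
- Another node makes a one-sided step that changes the state. Then either 3 moves toward 2, or $n$ moves toward 1. In the first case $\{y>0\}=\{1,3\}$, and in the second $\{y<0\}=\{2,n\}$. Neither set is an arc.
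- The step is two-sided. Its ends become equal, so it joins two adjacent nodes outside $\{1,2\}$, on which $y$ has opposite signs. By unimodality, the positive one is $n$ and the negative one is $3$. These nodes are not adjacent when $n\ge5$.

All three cases are impossible. $\square$

### Appendix B. Proof of Theorem 3: Lower Bound

Start from a state with distinct coordinates. Fix $0<\epsilon<1/2$, and let $K\ge2$ be a constant to be chosen. For a real number $u$, let $N_u$ be the number of nodes holding $u$. Put
$$
\omega_u=\sqrt{N_u+K},\qquad f(u)=\omega_u-\sqrt K,\qquad h_v(u)=\frac{u+v}2,\qquad
\Psi=\prod_u\prod_{j=1}^{N_u}\sqrt{1+j/K}.
$$
The function $f$ has finite support, and $f(u)^2\le N_u$. We write $\|\cdot\|$ for the $\ell^2$ norm. Let $\tau\le\mathscr T$ be the first time at which some $N_u$ exceeds $(1-\epsilon)n$.

*Step 1: the drift of $\Psi$.* Let the selected nodes hold $u$ and $v$, and put $z=h_v(u)$. If only the node holding $u$ updates, $\Psi$ is multiplied by at most $(1+2/K)\,\omega_z/\omega_u$. If both update, it is multiplied by at most $(1+2/K)\,\omega_z^2/(\omega_u\omega_v)$.

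For two-sided steps, put $\xi_u=N_u/\omega_u$. Two applications of the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\sum_{u,v}N_uN_v\frac{\omega_z^2}{\omega_u\omega_v}
&=K\Big(\sum_u\xi_u\Big)^2+\sum_zN_z\sum_u\xi_u\xi_{2z-u}\\
&\le n\sum_u\frac{KN_u+N_u^2}{\omega_u^2}=n^2=\sum_{u,v}N_uN_v .
\end{aligned}
$$

For one-sided steps, let $\varphi(\omega)=\omega^2/2-K\log\omega$. Then $\varphi''\ge1$ and $\varphi'(\omega_u)=N_u/\omega_u$. Hence
$$
N_u\Big(\frac{\omega_z}{\omega_u}-1\Big)\le\varphi(\omega_z)-\varphi(\omega_u)-\tfrac12(\omega_z-\omega_u)^2 .
$$
Sum over all real $u$ with $v$ fixed. Only finitely many terms are non-zero, and the $\varphi$ terms cancel because $h_v$ is a bijection.

For $u=v$, both ratios $\omega_z/\omega_u$ and $\omega_z^2/(\omega_u\omega_v)$ equal one. So the next value $\Psi'$ satisfies
$$
\mathbf E\Big[\frac{\Psi'}\Psi\,\Big|\,x\Big]\le\Big(1+\frac2K\Big)\Big(1-\frac{p(1-p)}{n^2}D\Big),
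\qquad D=\sum_vN_v\|f\circ h_v-f\|^2.\tag{5}
$$

*Step 2: a lower bound on $D$.* Call a node *heavy* if at least $3K$ nodes hold its value. Suppose that we are before time $\tau$ and that more than $\epsilon n$ nodes are heavy. Since $f(u)^2\ge N_u/3$ when $N_u\ge3K$, we have $\|f\|^2\ge\epsilon n/3$.

Let $\lambda=f^2/\|f\|^2$, a probability measure on $\mathbb R$. Call an occupied value $v$ *quiet* if $\lambda$ and $\lambda\circ h_v$ are within total variation distance $1/8$.

If $v<v'$ are quiet, then the identity
$$h_v\big((-\infty,v']\big)=h_{v'}\big((-\infty,v]\big)$$
gives $\lambda((v,v'])\le1/4$. Open half-lines give $\lambda([v,v'))\le1/4$ in the same way. Thus $\lambda([v,v'])\le1/2$.

If there are at least two quiet values, apply this to the smallest and the largest. It follows that at least $\|f\|^2/2\ge\epsilon n/6$ nodes hold values that are not quiet. If there is at most one quiet value, then at least $\epsilon n$ nodes do so, by the definition of $\tau$.

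For a value $v$ that is not quiet,
$$
\tfrac14\|f\|^2\le\|f^2\circ h_v-f^2\|_1\le2\|f\|\,\|f\circ h_v-f\| .
$$
Therefore $D\ge(\epsilon n/6)\,\|f\|^2/64\ge\epsilon^2n^2/1152$. Choose $K=K(\epsilon,p)$ so large that the right side of (5) is then at most one.

*Step 3: optional stopping.* If at most $\epsilon n$ nodes are heavy, then
$$\Psi\le R:=2^nn^{\epsilon n/2},$$
and the right side of (5) is at most two. In both cases, $\mathbf E[\Psi'\mid x]\le\Psi+R$ before time $\tau$. Initially $\Psi\le R$, and $\tau$ is almost surely finite. Optional stopping gives
$$\mathbf E[\Psi(\tau)]\le R\,(1+\mathbf E[\tau]).$$

At time $\tau$, some value is held by $m>(1-\epsilon)n$ nodes. Hence
$$
\Psi(\tau)\ge\sqrt{m!/K^m}\ge n^{(1-\epsilon)n/2}e^{-O(n)} .
$$
It follows that $\mathbf E[\mathscr T]\ge\mathbf E[\tau]\ge n^{(1/2-\epsilon)n}e^{-O(n)}-1$. Since $\epsilon$ is arbitrary, the lower bound follows. $\square$
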